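# An accelerated projection method for a system of general quasi-variational inequalities, with a matching lower bound in the symmetric case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jabeen, Macías, Macías-Díaz and Ullah proved that an inertial projection method converges for a system of two general quasi-variational inequalities in a Hilbert space. The operators are relaxed cocoercive and Lipschitz, and the projections depend on the unknown in a Lipschitz way. We ask how fast this system can be solved. From its constants we compute two numbers $\theta$ and $\sigma\le1$, and we assume $\theta<1$, which is weaker than their conditions. We give a single-loop method that reaches relative error $\varepsilon$ with $O\big(\frac{\sigma}{1-\theta^2}\log\frac{4}{\sigma\varepsilon}\big)$ operator evaluations and projections. Suppose further that the space is infinite-dimensional, the auxiliary operator is the identity, the two inequalities share their constants, $\theta\ge1/2$ and $\varepsilon\le\sigma/100$. Then this order is optimal among all deterministic methods, whereas the inertial method needs order $\frac1{1-\theta^2}\log\frac1\varepsilon$ iterations in the worst case for every admissible choice of its parameters. We also remove the summability hypothesis from the convergence theorem for the inertial method.

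*2020 Mathematics Subject Classification.* 47J20, 49J40, 65K15, 90C60.

*Key words and phrases.* System of quasi-variational inequalities, relaxed cocoercive mapping, inertial method, acceleration, oracle complexity.

## 1. Introduction

Quasi-variational inequalities describe equilibria whose feasible set moves with the unknown. They are usually solved by iterating a projection. Verma [19], Chang, Lee and Chan [3], and Huang and Noor [7] applied this approach to systems of two inequalities on a fixed set, and Noor and Huang [14] let the set move. Jabeen, Macías, Macías-Díaz and Ullah [8] added a third operator $\eth$ and an inertial term. Their main result [8, Theorem 1] gives strong convergence when a solution exists, two contraction estimates hold, and the inertial terms along the trajectory are summable. It states no rate, and the evidence for acceleration is numerical.

More is known for a single inequality. Let its operator have condition number $k$, and let $\upsilon$ be the Lipschitz constant of the projection with respect to the point that determines the set. Noor and Oettli [15] required $\upsilon+\sqrt{1-k^{-2}}<1$. Nesterov and Scrimali [13] relaxed this to $k\upsilon<1$, and gave a two-level method whose cost, for fixed $k\upsilon$, is linear in $k$ up to logarithms. Wachsmuth [20] refined the uniqueness theory for translated sets. Inertial methods were studied by Shehu, Gibali and Sagratella [16], and Yao, Jolaoso and Shehu [21] proved a linear rate under the Noor–Oettli condition. Recently Jardim, Sagastizábal and Solodov [9] obtained a linear rate for translated sets by solving a variational inequality at each step.

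These bounds do not accelerate the system. With $\eth=I$ and the standard choice of the constants $\rho_i$, the system is one inequality on a product space, but its worst-case condition number has order $k^2$. The accelerated schemes of Chen, Lan and Ouyang [4] need a fixed set and a splitting into a convex gradient and a monotone remainder. Here the set moves, and the natural remainder need not be monotone.

We work under Assumptions 1 and 2 below and the condition $\theta<1$, where $\theta$ and $\sigma$ are defined in (2) and (3). The hypotheses of [8] imply all three. Our results are as follows.

- The system has a unique solution, and a new single-loop method converges with rate exponent at least $(1-\theta^2)/(54\sigma)$ (Theorem 1). Under the hypotheses of [8] one has $\sigma\le3/k$, where $k$ is the smaller condition number of the two operators (Corollary 1).
- The method of [8] converges without the summability hypothesis (Theorem 2).
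- Suppose that $\eth=I$, the two inequalities share their constants, and the space is infinite-dimensional. Then the method of [8] cannot beat the factor $\theta^2$ per iteration in the worst case. If also $\theta\ge1/2$, no deterministic method improves our exponent by more than an absolute factor (Theorem 3).

In the standard example the cost falls from order $k^2/(1-k^2\upsilon^2)$ to the optimal order $k/(1-k^2\upsilon^2)$, times a logarithm. We know of no earlier accelerated rate or complexity lower bound for this system.

Several ingredients come from earlier work. Lemma 1(i) is essentially the perturbation argument of [13]. Our method is of Douglas–Rachford type [11], a family known to give square-root rates for strongly monotone cocoercive operators when exact resolvents are available [6]. Our treatment of the inexact resolvent follows Tseng [18], Solodov and Svaiter [17], and projective splitting [5, 10]. The lower bound uses Nemirovsky's resisting oracle [12] and interlaced blocks as in [1]. The new points are the estimate (9), which carries the acceleration over to moving sets for every $\theta<1$, and hard instances in which both inequalities use the same moving set.

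## 2. Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space, let $T_1,T_2,\eth:H\to H$, and let $\rho_1,\rho_2>0$. For each $u\in H$, let $C(u)\subset H$ be nonempty, closed and convex. The *system of general quasi-variational inequalities* (SGQVI) asks for $x^*\in C(y^*)$ and $y^*\in C(x^*)$ such that

$$
\begin{cases}
\langle\rho_1T_1y^*+x^*-\eth y^*,\,v-x^*\rangle\ge0,& v\in C(y^*),\\
\langle\rho_2T_2x^*+y^*-\eth x^*,\,v-y^*\rangle\ge0,& v\in C(x^*).
\end{cases}\tag{1}
$$

In [8] the maps $T_i$ and $C$ have a second argument. However, the estimates (6), (16) and (19) of that paper are used with different second arguments on the two sides. Taking equal first arguments then shows that the data do not depend on the second one; Benhadid [2] discusses this issue for related systems. Thus (1) is the problem covered by [8, Theorem 1]. Remark 1 treats true dependence on the second argument. The test vectors in [8] are written $\eth(x)$, which is no restriction, since $\eth$ is onto under Assumption 2.

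Two special cases will be used.

**I.** For $\eth=I$, problem (1) is the system of [14]. If $C$ is also constant, it is the system of [7].

**II.** We call (1) *symmetric* if $\eth=I$, $\rho_1=\rho_2$, and $T_1,T_2$ have the same constants in Assumption 2. The operators themselves may differ. For $\eth=I$ we take $\xi_3=0$ and $r_3=\eta_3=1$.

**Definition 1.** Let $\xi\ge0$ and $r>0$. A map $T$ is *relaxed $(\xi,r)$-cocoercive* if
$$\langle Tu-Tv,u-v\rangle\ge-\xi\|Tu-Tv\|^2+r\|u-v\|^2\qquad(u,v\in H).$$

We write $\Pi_K$ for the projection onto $K$ and $N_K(p)$ for the normal cone at $p\in K$.

**Assumption 1.** There is $\upsilon\ge0$ with $\|\Pi_{C(u)}w-\Pi_{C(u')}w\|\le\upsilon\|u-u'\|$ for all $u,u',w\in H$.

**Assumption 2.** The maps $T_1,T_2,\eth$ are relaxed $(\xi_j,r_j)$-cocoercive and $\eta_j$-Lipschitz, for $j=1,2,3$ respectively, and $\mu_j:=r_j-\xi_j\eta_j^2>0$.

These maps are then $\mu_j$-strongly monotone, so $\mu_j\le\eta_j$. For $i=1,2$ put

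$$
s_i=\mu_3-\rho_i\mu_i,\qquad
d_i=\sqrt{\eta_3^2-\mu_3^2}+\rho_i\sqrt{\eta_i^2-\mu_i^2},\qquad
\theta_i=\sqrt{s_i^2+d_i^2+\upsilon^2}.\tag{2}
$$

If some $\theta_i$ vanishes, the corresponding inequality determines its unknown directly. We exclude this trivial case. With $\chi=\min_i|s_i|/\theta_i$, define

$$
\theta=\sqrt{\theta_1\theta_2},\qquad
\Gamma=1-\theta^2,\qquad
D=\theta\sqrt{1-\chi^2},\qquad
\sigma=\sqrt{\Gamma+D^2}.\tag{3}
$$

When $\theta<1$ we have $\sqrt\Gamma\le\sigma\le1$, and hence $\sigma/\Gamma\ge1$.

The conditions (12)–(14) of [8] amount to

$$
\kappa+\sqrt{1-2\rho_i\mu_i+\rho_i^2\eta_i^2}<1\quad(i=1,2),\qquad
\kappa=\sqrt{1-2\mu_3+\eta_3^2}+\upsilon.\tag{4}
$$

They force $\mu_j>0$. By Lemma 2 below, they also imply $\theta<1$.

**Lemma 1.** *Let $K,K'$ be nonempty closed convex subsets of a Hilbert space, with $\|\Pi_Kw-\Pi_{K'}w\|\le\delta$ for all $w$.*

**i.** *If $\nu\in N_K(p)$ and $\nu'\in N_{K'}(p')$, then $\langle p-p',\nu-\nu'\rangle\ge-\delta\|\nu-\nu'\|$.*

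**ii.** *For all $w,w'$, we have $\|\Pi_Kw-\Pi_{K'}w'\|^2\le\|w-w'\|^2+\delta^2$.*

*Proof.* For $\tau>0$ let $p_\tau=\Pi_{K'}(p+\tau\nu)$. Since $p=\Pi_K(p+\tau\nu)$, we have $\|p_\tau-p\|\le\delta$. Monotonicity of $N_{K'}$ gives
$$\langle\nu+(p-p_\tau)/\tau-\nu',\,p_\tau-p'\rangle\ge0.$$
Therefore
$$\langle\nu-\nu',p-p'\rangle\ge-\delta\|\nu-\nu'\|-\delta(\delta+\|p-p'\|)/\tau.$$
Letting $\tau\to\infty$ proves (i).

For (ii), take $p=\Pi_Kw$, $\nu=w-p$, $p'=\Pi_{K'}w'$ and $\nu'=w'-p'$. By (i),
$$\|w-w'\|^2\ge\|p-p'\|^2-2\delta\|\nu-\nu'\|+\|\nu-\nu'\|^2\ge\|p-p'\|^2-\delta^2.\qquad\square$$

**Lemma 2.** *Under Assumption 2, the map $A_i=\eth-\rho_iT_i$ is $\sqrt{s_i^2+d_i^2}$-Lipschitz, and $A_i-s_iI$ is $d_i$-Lipschitz. Moreover, $\theta_i$ is at most the left-hand side of the inequality in (4).*

*Proof.* Fix $u\ne u'$ and let $h=(u-u')/\|u-u'\|$. Let $p_1,p_2,p_3$ be the increments of $T_1,T_2,\eth$ from $u'$ to $u$, divided by $\|u-u'\|$. Then $\|p_j\|\le\eta_j$ and $\langle p_j,h\rangle\ge\mu_j>0$.

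With $\gamma_j=\sqrt{\eta_j^2-\mu_j^2}$, it follows that $\|p_j-\mu_jh\|\le\gamma_j$. This proves the claim about $A_i-s_iI$. The component of $p_j$ orthogonal to $h$ also has norm at most $\gamma_j$. Hence $\langle p_3,p_i\rangle\ge\mu_3\mu_i-\gamma_3\gamma_i$, and
$$\|p_3-\rho_ip_i\|^2\le\eta_3^2+\rho_i^2\eta_i^2-2\rho_i(\mu_3\mu_i-\gamma_3\gamma_i)=s_i^2+d_i^2.$$
The last claim is the triangle inequality for
$$(s_i,d_i,\upsilon)=(\mu_3-1,\gamma_3,0)+(1-\rho_i\mu_i,\rho_i\gamma_i,0)+(0,0,\upsilon).\qquad\square$$

## 3. Iterative methods

Put $F_i(u)=\Pi_{C(u)}(A_iu)$. Problem (1) is equivalent to $x^*=F_1(y^*)$ and $y^*=F_2(x^*)$. The method of [8] is the following.

**Algorithm 1.** Given $x_1,y_0,y_1\in H$ and $\alpha_n,\Theta_n\in[0,1]$, compute
$$
\omega_n=(1-\Theta_n)y_n+\Theta_ny_{n-1},\qquad
x_{n+1}=(1-\alpha_n)x_n+\alpha_nF_1(\omega_n),\qquad
y_{n+1}=F_2(x_{n+1}).
$$

For the new method, let $Z=H\times H$ carry the Hilbert norm
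$$\|(x,y)\|^2=\theta_2\|x\|^2+\theta_1\|y\|^2.$$
For $z=(x,y)$ define
$$
\mathcal C(z)=C(y)\times C(x),\qquad
\mathcal Az=(A_1y,A_2x),\qquad
Lz=(s_1y,s_2x),
$$
and put $\mathcal B=\mathcal A-L$ and $G=\mathcal A-I$. Projections onto $\mathcal C(z)$ are computed componentwise. Problem (1) becomes $z^*=\Pi_{\mathcal C(z^*)}(\mathcal Az^*)$, that is, $Gz^*\in N_{\mathcal C(z^*)}(z^*)$.

**Lemma 3.** *Let Assumptions 1 and 2 hold. For $z,z'\in Z$ put $\delta=\sup_w\|\Pi_{\mathcal C(z)}w-\Pi_{\mathcal C(z')}w\|$. Then*
$$
\|\mathcal Az-\mathcal Az'\|^2+\delta^2\le\theta^2\|z-z'\|^2,\qquad
\|\mathcal Bz-\mathcal Bz'\|^2+\delta^2\le D^2\|z-z'\|^2.\tag{5}
$$

*Proof.* Write $z-z'=(x,y)$. By Assumption 1 and Lemma 2, the first left-hand side is at most
$$\theta_2\theta_1^2\|y\|^2+\theta_1\theta_2^2\|x\|^2=\theta^2\|z-z'\|^2.$$
For the second, replace $\theta_i^2$ in this bound by $d_i^2+\upsilon^2=\theta_i^2-s_i^2\le(1-\chi^2)\theta_i^2$. $\square$

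**Algorithm 2.** Assume $\theta<1$, and set
$$\lambda=\frac1{3\sigma},\qquad t=1-\frac{\Gamma}{2\sigma^2}\in[\tfrac12,1).$$
Given $z_1\in Z$, put $a_1=z_1+(\lambda+t)Gz_1$ and $b_1=z_1-\lambda Gz_1$. For $n\ge1$, with $\alpha_n\in[0,1]$, compute
$$
\begin{aligned}
u_n&=\big((1+\lambda)I-\lambda L\big)^{-1}(b_n+\lambda\mathcal Bz_n),& f_n&=Gu_n,\\
v_n&=\Pi_{\mathcal C(u_n)}(a_n),& \nu_n&=\frac{a_n-v_n}{\lambda+t},
\end{aligned}
$$
and then
$$
\begin{aligned}
a_{n+1}&=a_n+\tfrac{\alpha_n}2\big(u_n+(\lambda+t)f_n-a_n\big),\\
b_{n+1}&=b_n+\tfrac{\alpha_n}2\big(v_n-u_n-\lambda(\nu_n-f_n)\big),\\
z_{n+1}&=\frac{\lambda a_{n+1}+(\lambda+t)b_{n+1}}{2\lambda+t}.
\end{aligned}
$$

The method is explicit. Since $|s_1s_2|\le\theta^2<1$, the inverse in the first line exists and equals
$$
(x,y)\longmapsto
\frac{\big((1+\lambda)x+\lambda s_1y,\ (1+\lambda)y+\lambda s_2x\big)}{(1+\lambda)^2-\lambda^2s_1s_2}.
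$$
Each iteration uses two projections in $H$ and two evaluations of each of $A_1,A_2$.

## 4. Convergence analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that $\theta<1$. Then SGQVI (1) has a unique solution $z^*=(x^*,y^*)$, and the iterates of Algorithm 2 satisfy*
$$
\|z_{n+1}-z^*\|\le\frac4\sigma\exp\Big(-\frac{1-\theta^2}{54\,\sigma}\sum_{j=1}^n\alpha_j\Big)\|z_1-z^*\|.\tag{6}
$$
*In particular, $z_n\to z^*$ strongly if $\sum\alpha_n=\infty$. For $\alpha_n\equiv1$, relative error $\varepsilon\in(0,1)$ is reached within $\big\lceil\frac{54\sigma}{1-\theta^2}\log\frac4{\sigma\varepsilon}\big\rceil$ iterations.*

*Proof.* By Lemma 1(ii) and (5), the map $z\mapsto\Pi_{\mathcal C(z)}(\mathcal Az)$ is a $\theta$-contraction. This gives existence and uniqueness. Put
$$
f^*=Gz^*,\qquad a^*=z^*+(\lambda+t)f^*,\qquad b^*=z^*-\lambda f^*,
$$
and let $\mathcal E_n=\|a_n-a^*\|^2+\|b_n-b^*\|^2$.

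For $p,\nu\in Z$ define $Q(p,\nu)=2\langle p,\nu\rangle+t\|\nu\|^2$. Expanding the squares gives
$$
\|p+(\lambda+t)\nu\|^2-\|p-\lambda\nu\|^2=(2\lambda+t)Q(p,\nu).\tag{7}
$$
We also have
$$
\|p+(\lambda+t)\nu\|^2+\|p-\lambda\nu\|^2\le3\big(\|p\|^2+\sigma^{-2}\|\nu\|^2\big).\tag{8}
$$
To see (8), use $2t\langle p,\nu\rangle\le\|p\|^2+t^2\|\nu\|^2$ and $\sigma^2\big(t^2+(\lambda+t)^2+\lambda^2\big)\le26/9$.

*Step 1: the main inequality.* Fix $n$, and write
$$\tilde u=u_n-z^*,\qquad\tilde f=f_n-f^*,\qquad\tilde v=v_n-z^*,\qquad\tilde\nu=\nu_n-f^*.$$
Let $W=\|\tilde u\|^2+\sigma^{-2}\|\tilde f\|^2$, and let $\delta$ be the number in Lemma 3 for the pair $u_n,z^*$.

Since $\mathcal Au_n-\mathcal Az^*=\tilde u+\tilde f$, the first inequality in (5) gives
$$Q(\tilde u,\tilde f)\le-\Gamma\|\tilde u\|^2-(1-t)\|\tilde f\|^2-\delta^2.$$
Since $\nu_n\in N_{\mathcal C(u_n)}(v_n)$ and $f^*\in N_{\mathcal C(z^*)}(z^*)$, Lemma 1(i) gives
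$$Q(\tilde v,\tilde\nu)\ge-2\delta\|\tilde\nu\|+t\|\tilde\nu\|^2\ge-\delta^2/t.$$
The second inequality in (5) gives $\delta\le D\|\tilde u\|$, while $1/t-1=\Gamma/(2D^2+\Gamma)$. Hence $(1/t-1)\delta^2\le\frac\Gamma2\|\tilde u\|^2$. Subtracting the two estimates for $Q$ and using $1-t=\Gamma/(2\sigma^2)$, we obtain
$$
Q(\tilde v,\tilde\nu)-Q(\tilde u,\tilde f)\ge\frac\Gamma2W.\tag{9}
$$

*Step 2: the error of the explicit step.* Put
$$a'=u_n+(\lambda+t)f_n,\qquad b'=u_n-\lambda f_n,\qquad b''=v_n-\lambda\nu_n,$$
and
$$\Delta_a=a'-a_n,\qquad\Delta_b=b''-b',\qquad w=b'-b_n.$$
The update is then
$$(a_{n+1},b_{n+1})=(a_n,b_n)+\tfrac{\alpha_n}2(\Delta_a,\Delta_b).$$

By the definition of $u_n$, we have $w=\lambda(\mathcal Bz_n-\mathcal Bu_n)$. Thus
$$\|w\|\le\lambda D\|u_n-z_n\|\le\tfrac13\|u_n-z_n\|.$$
On the other hand,
$$u_n=\frac{\lambda a'+(\lambda+t)b'}{2\lambda+t},\qquad z_n=\frac{\lambda a_n+(\lambda+t)b_n}{2\lambda+t},$$
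where the second identity also holds for $n=1$. Therefore $\|u_n-z_n\|\le\frac12\|\Delta_a\|+\|w\|$. The two bounds together yield
$$
\|w\|\le\tfrac14\|\Delta_a\|.\tag{10}
$$

*Step 3: decrease of $\mathcal E_n$.* We have the identities
$$
\begin{aligned}
2\langle a_n-a^*,\Delta_a\rangle&=\|a'-a^*\|^2-\|a_n-a^*\|^2-\|\Delta_a\|^2,\\
2\langle b_n-b^*,\Delta_b\rangle&=\|b''-b^*\|^2-\|b'-b^*\|^2-\|\Delta_b\|^2-2\langle w,\Delta_b\rangle.
\end{aligned}
$$
Because $a_n=v_n+(\lambda+t)\nu_n$, identity (7) gives
$$
\begin{aligned}
\|a_n-a^*\|^2-\|b''-b^*\|^2&=(2\lambda+t)Q(\tilde v,\tilde\nu),\\
\|a'-a^*\|^2-\|b'-b^*\|^2&=(2\lambda+t)Q(\tilde u,\tilde f).
\end{aligned}
$$
Let $S=\|\Delta_a\|^2+\|\Delta_b\|^2$. By (10), $2|\langle w,\Delta_b\rangle|\le S/4$. Using (9) and $2\lambda+t\ge2/(3\sigma)$, we find
$$
2\langle a_n-a^*,\Delta_a\rangle+2\langle b_n-b^*,\Delta_b\rangle\le-\frac\Gamma{3\sigma}W-\frac34S.
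$$
Since $\alpha_n^2\le\alpha_n$, it follows that
$$
\mathcal E_{n+1}\le\mathcal E_n-\alpha_n\Big(\frac\Gamma{6\sigma}W+\frac18S\Big).\tag{11}
$$

*Step 4: the rate.* We have $(a_n,b_n)=(a',b')-(\Delta_a,w)$. Hence (8) and (10) give
$$\sqrt{\mathcal E_n}\le\sqrt{3W}+\sqrt{17S/16}.$$
By the Cauchy–Schwarz inequality and $\sigma/\Gamma\ge1$,
$$
\mathcal E_n\le\Big(\frac{18\sigma}\Gamma+\frac{17}2\Big)\Big(\frac\Gamma{6\sigma}W+\frac18S\Big)
\le\frac{27\sigma}\Gamma\Big(\frac\Gamma{6\sigma}W+\frac18S\Big).
$$
Together with (11), this yields
$$\mathcal E_{n+1}\le\Big(1-\frac{\alpha_n\Gamma}{27\sigma}\Big)\mathcal E_n.$$

The vector $z_n-z^*$ is a convex combination of $a_n-a^*$ and $b_n-b^*$, so $\|z_n-z^*\|^2\le\mathcal E_n$. Finally, $G$ is $2$-Lipschitz, so (8) gives $\mathcal E_1\le15\sigma^{-2}\|z_1-z^*\|^2$. This proves (6). $\square$

The weaker condition on the constants also suffices for the original method.

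**Theorem 2.** *Under the hypotheses of Theorem 1, let $\alpha_n,\Theta_n\in[0,1]$ be arbitrary, and put $e_n=\|x_n-x^*\|$ for the iterates of Algorithm 1. Then, for $n\ge3$,*
$$
e_n\le\max\{e_2,e_3\}\prod_{j=3}^{n-1}\big(1-(1-\theta)\alpha_j\big),\qquad
\|y_n-y^*\|\le\theta_2e_n.
$$
*Thus $\sum\alpha_n=\infty$ alone implies strong convergence to the solution.*

*Proof.* By Lemmas 1(ii) and 2, $F_i$ is $\theta_i$-Lipschitz. Hence $\|y_n-y^*\|\le\theta_2e_n$ for $n\ge2$, and
$$e_{n+1}\le(1-\alpha_n)e_n+\alpha_n\theta^2\max\{e_n,e_{n-1}\}\qquad(n\ge3).$$
Let $R_n$ be the asserted bound for $e_n$, and put $R_2=R_3$. Then $R_n\le R_{n-1}\le R_n/\theta$. Induction gives $e_{n+1}\le(1-\alpha_n+\alpha_n\theta)R_n=R_{n+1}$. $\square$

The gain of Theorem 1 over Theorem 2 is the factor $\sigma$. We now evaluate it in two cases.

**I.** The conditions of [8] force $\sigma$ to be small whenever both operators are ill-conditioned.

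**Corollary 1.** *Let Assumptions 1 and 2 and the conditions (4) hold, and put $k=\min_{i=1,2}\eta_i/\mu_i$. Then Theorems 1 and 2 apply, and $\sigma\le3/k$.*

*Proof.* Lemma 2 gives $\theta_1,\theta_2<1$. We may assume $k>3$. The square root in the inequality (4) is at least $\sqrt{1-\mu_i^2/\eta_i^2}\ge1-k^{-2}$, so $\kappa<k^{-2}$. That square root is also less than $1$, so $\rho_i\mu_i<2k^{-2}$.

Since $\mu_3\ge1-\kappa$, we get $s_i\ge m:=1-3k^{-2}>0$. From $m\le\theta_i<1$ it follows that $\chi^2\theta^2\ge m^3$. Therefore
$$\sigma^2=1-\chi^2\theta^2\le3(1-m)=9k^{-2}.\qquad\square$$

**II.** In the symmetric case we omit the index $i$. The constants become
$$
s=1-\rho\mu,\quad d=\rho\sqrt{\eta^2-\mu^2},\quad D^2=d^2+\upsilon^2,\quad\theta^2=s^2+D^2,\quad\sigma^2=1-s^2.\tag{12}
$$

**Corollary 2.** *In the symmetric case, let Assumptions 1 and 2 hold with $k=\eta/\mu>1$, $\rho=\mu/\eta^2$ and $k\upsilon<1$. Then Algorithm 2 with $\alpha_n\equiv1$ reaches relative error $\varepsilon\in(0,1)$ in*
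$$O\Big(\frac{k}{1-k^2\upsilon^2}\log\frac{4k}\varepsilon\Big)$$
*iterations.*

*Proof.* By (12), $\Gamma=k^{-2}-\upsilon^2$ and $1/k\le\sigma\le\sqrt2/k$. Apply Theorem 1. $\square$

In this setting (4) requires $\upsilon<1-\sqrt{1-k^{-2}}$, a bound of about $1/(2k^2)$ for large $k$. Corollary 2 covers the whole range $\upsilon<1/k$.

**Remark 1.** Let $T_i(u,v)$ and $C(u,v)$ depend on a second argument, so that
$$\mathcal A(x,y)=\big(\eth y-\rho_1T_1(y,x),\ \eth x-\rho_2T_2(x,y)\big),\qquad\mathcal C(x,y)=C(y,x)\times C(x,y).$$
Suppose that Assumptions 1 and 2 hold in $u$ for each fixed $v$. Suppose also that $T_i(u,\cdot)$ is $\ell_i$-Lipschitz and $\Pi_{C(u,\cdot)}w$ is $\upsilon'$-Lipschitz, for all $u,w$. Put $\epsilon=\max_i(\rho_i^2\ell_i^2+\upsilon'^2)^{1/2}$.

Minkowski's inequality gives (5) with $\theta+\epsilon$ and $D+\epsilon$ in place of $\theta$ and $D$. The proof of Theorem 1 uses the data only through (5). Hence the theorem holds if $\theta+\epsilon<1$, with $\Gamma$ and $\sigma$ computed from these larger constants.

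## 5. Lower bounds and comparison of the methods

Throughout this section we fix the constants $\xi,r,\eta,\rho,\upsilon$ of a symmetric problem, with $0<\mu\le\eta$ and $0<\theta<1$. We use the notation (12). An *instance* is a triple $(T_1,T_2,C)$ satisfying Assumptions 1 and 2 with these constants. The norm of $Z$ is now a multiple of the usual product norm.

A *call* returns one of $T_1u$, $T_2u$ or $\Pi_{C(u)}w$. A deterministic method receives the constants and a starting pair $z_1$. It chooses its calls, at arbitrary points, as a function of the previous answers, and finally outputs an arbitrary pair.

**Theorem 3.** *Let $H$ be infinite-dimensional.*

**i.** *There are an instance and starting points such that, for all sequences $\alpha_n,\Theta_n\in[0,1]$, the iterates $z_n=(x_n,y_n)$ of Algorithm 1 satisfy*
$$\|z_{n+1}-z^*\|\ge\theta^{2n}\|z_1-z^*\|>0.$$

**ii.** *There is a starting pair $z_1$ with the following property. For every deterministic method making $N$ calls, there is an instance on which its output $\hat z$ satisfies*
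$$\|\hat z-z^*\|\ge\exp\Big(-(2N+1)\frac{1-\theta^2}{\theta\sigma}\Big)\|z_1-z^*\|>0.$$

We build the instances from linear pieces. Call a triple $(U,M,P)$ of linear operators on a Hilbert space *admissible* if:

- $U$ is orthogonal and $\langle Uu,u\rangle\ge(\mu/\eta)\|u\|^2$ for all $u$;
- $\|M\|\le1$;
- $P$ is an orthogonal projection.

With such a triple we associate the operator
$$\Phi=\upsilon M+P(I-\rho\eta U-\upsilon M).$$
Orthogonal direct sums of admissible triples are admissible.

**Lemma 4.** *Let $\tau\in\mathbb R$ and $\zeta=(s+\mathrm iD)/(1-\mathrm i\tau)$. Let $x$ and $y\ne0$ lie in a real Hilbert space of dimension at least three, with*
$$\|x\|=|\zeta|\,\|y\|,\qquad\langle x,y\rangle=\operatorname{Re}\zeta\,\|y\|^2.$$
*Then some admissible triple on that space satisfies $\Phi y=x$.*

*Proof.* Normalize $\|y\|=1$, and write $x=(\operatorname{Re}\zeta)y+(\operatorname{Im}\zeta)y'$ with a unit vector $y'\perp y$. Since $D^2=d^2+\upsilon^2$, there are orthonormal vectors $p,p'\perp y$ with $dp+\upsilon p'=Dy'$.

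Let $U$ be the rotation of $\operatorname{span}\{y,p\}$ with
$$\eta Uy=\mu y-\sqrt{\eta^2-\mu^2}\,p,$$
extended by the identity on the orthogonal complement. Let $M=\langle\cdot,y\rangle p'$. Then $w:=y-\rho\eta Uy=sy+dp$ and $m:=\upsilon My=\upsilon p'$ are orthogonal, and $w+m=sy+Dy'$. Therefore
$$
\langle x-m,w-x\rangle=\langle x,w+m\rangle-\|x\|^2=\operatorname{Re}\big(\bar\zeta(s+\mathrm iD)\big)-|\zeta|^2=0.
$$
Let $P$ project onto the span of $x-m$. Then $P(w-m)=x-m$, and so $\Phi y=x$. $\square$

The next lemma realizes two different triples with one moving set.

**Lemma 5.** *Let $e\in H$ be a unit vector and $E=e^\perp$. Let $(U_i,M_i,P_i)$, $i=1,2$, be admissible triples on $E$, and let $c\in P_2E$ with $\|c\|\le2$. There is an instance with $C(z)=m(z)+K$ that has the following properties.*

**i.** *For $u\in E$ with $\|u\|\le1$,*
$$F_1(u-4e)=\Phi_1u+4e,\qquad F_2(u+4e)=\Phi_2u+c-4e.$$

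**ii.** *For $z=u+he$ with $u\in E$, the vectors $T_1z$, $T_2z$, $m(z)$ and $\Pi_Kz$ are determined by $z,e,c$ and the six vectors $U_iu,M_iu,P_iu$, by rules that do not depend on the triples. Moreover, $m(z)$ is a multiple of $M_1u$ or $M_2u$.*

*Proof. The operators.* Extend $U_i$ by $U_ie=e$, and define $T_i$ by
$$
\begin{aligned}
z-\rho T_1z&=(I-\rho\eta U_1)(z+4e)+8e,\\
z-\rho T_2z&=(I-\rho\eta U_2)(z-4e)+c-8e.
\end{aligned}
$$
Then $T_i$ is $\eta U_i$ plus a constant. It is $\mu$-strongly monotone and multiplies all distances by exactly $\eta$. Since $\mu=r-\xi\eta^2$, it is relaxed $(\xi,r)$-cocoercive.

*The translation.* Let $B_R$ be the closed ball of radius $R$ about the origin of $E$. Define
$$
m(u+he)=\begin{cases}\upsilon\,\Pi_{B_{|h|}}(M_1u),&h\le0,\\ \upsilon\,\Pi_{B_{|h|}}(M_2u),&h\ge0.\end{cases}
$$
Projections of a point onto $B_R$ and $B_{R'}$ differ by at most $|R-R'|$. By Lemma 1(ii), $m$ is therefore $\upsilon$-Lipschitz on each closed half-space. Both formulas vanish at $h=0$, so $m$ is $\upsilon$-Lipschitz on $H$.

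*The set.* Define the nonempty closed convex set
$$
K=\big\{u+he:\ \|u\|\le4,\ \ \|u-P_2u\|-4\le h\le4-\|u-P_1u\|\big\}.
$$
We have $\Pi_{C(z)}w=w-(I-\Pi_K)(w-m(z))$, and $I-\Pi_K$ is nonexpansive. Thus Assumption 1 holds.

*Proof of (i).* Let $v\in E$ with $\|v\|\le4$. Then $P_1v+4e\in K$, and every $u+he\in K$ satisfies
$$
\big\langle v-P_1v+4e,\ u+he-P_1v-4e\big\rangle\le\big(\|v-P_1v\|-4\big)\|u-P_1u\|\le0.
$$
Hence $\Pi_K(v+8e)=P_1v+4e$. Likewise $\Pi_K(v-8e)=P_2v-4e$.

Now let $\|u\|\le1$. Then $m(u-4e)=\upsilon M_1u$ and $m(u+4e)=\upsilon M_2u$. Since $\|I-\rho\eta U_i\|\le\theta<1$ and $\upsilon<1$, the vectors
$$(I-\rho\eta U_1-\upsilon M_1)u\qquad\text{and}\qquad(I-\rho\eta U_2-\upsilon M_2)u+c$$
have norm at most $4$. Substituting them for $v$ proves (i).

*Proof of (ii).* Only $\Pi_K$ needs attention. Suppose $h\ge0$, and let $K_+\supset K$ be the set obtained by dropping the lower bound on the height in the definition of $K$.

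The point $\Pi_{K_+}z$ has nonnegative height, since otherwise raising its height to zero would give a closer point of $K_+$. It therefore belongs to $K$ and equals $\Pi_Kz$.

Orthogonal projection onto $\operatorname{span}\{P_1u,\,u-P_1u,\,e\}$ maps $K_+$ into itself, so $\Pi_{K_+}z$ lies in this span. Its coordinates there solve a problem in at most three variables that depends only on $\|P_1u\|$, $\|u-P_1u\|$ and $h$. The case $h\le0$ is the same, with $P_2$ in place of $P_1$. $\square$

*Proof of Theorem 3.* Fix a unit vector $e\in H$, and let $E=e^\perp$.

**(i)** Choose unit vectors $\bar x,\bar y\in E$ with $\langle\bar x,\bar y\rangle=s/\theta$. Lemma 4 with $\tau=0$ gives triples with $\Phi_1\bar y=\theta\bar x$ and $\Phi_2\bar x=\theta\bar y$. Apply Lemma 5 with $c=0$. The solution of the resulting instance is $(4e,-4e)$.

Start from $x_1=4e+\bar x$ and $y_0=y_1=-4e+\theta\bar y$. By Lemma 5(i) and induction,
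$$x_n=4e+t_n\bar x,\qquad y_n=-4e+\theta t_n\bar y,$$
where $0<t_n\le1$, $t_0=t_1=1$, and
$$t_{n+1}=(1-\alpha_n)t_n+\alpha_n\theta^2\big((1-\Theta_n)t_n+\Theta_nt_{n-1}\big).$$
Another induction gives $t_{n+1}\ge\theta^{2n}$.

**(ii)** *Step 1: the decay ratio.* Choose $\tau=\pm\sqrt\Gamma$ with $s\tau\ge0$, and define $\zeta$ as in Lemma 4. Then
$$
1-|\zeta|^2=\frac{2\Gamma}{1+\Gamma},\qquad
\operatorname{Im}\zeta=\frac{D+s\tau}{1+\Gamma}\ge\frac{\theta\sigma}{1+\Gamma},
$$
because $D^2+s^2\Gamma=\theta^2\sigma^2$. Thus $(1+\zeta)/(1-\zeta)$ lies in the open first quadrant. Write it in polar form as
$$
\frac{1+\zeta}{1-\zeta}=\frac{1+\beta}{1-\beta}\cdot\frac{1+\mathrm i\varrho}{1-\mathrm i\varrho},\qquad|\beta|<1,\quad0<\varrho<1.
$$
Solving for $\zeta$, and comparing arguments, we get
$$
\zeta=\frac{\beta+\mathrm i\varrho}{1+\mathrm i\beta\varrho},\qquad
\log\frac1\varrho\le\frac{1-\varrho^2}{2\varrho}=\frac{1-|\zeta|^2}{2\operatorname{Im}\zeta}\le\frac\Gamma{\theta\sigma}.\tag{13}
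$$

*Step 2: a chain with a known solution.* Let $\hat E=\bigoplus_{j\ge0}\hat E_j$, where each $\hat E_j$ is two-dimensional and contains a fixed unit vector $e_j$. Put $\beta_j=\beta$ for even $j$ and $\beta_j=1$ for odd $j$. Define
$$
\bar x=c_0\sum_{j\ge0}\varrho^j\beta_je_j,\qquad
\bar y=c_0\sum_{j\ge0}\varrho^j\beta_{j+1}e_j,
$$
where $c_0>0$ is chosen so that $\|\bar x\|^2+\|\bar y\|^2=1$.

For even $j$, the components of $\bar x$ and $\bar y$ in $\hat E_j\oplus\hat E_{j+1}$ have coordinates $(\beta,\varrho)$ and $(1,\beta\varrho)$, up to a common factor. By (13), they satisfy the hypotheses of Lemma 4. Taking the direct sum over even $j$, we obtain a triple $(\hat U_1,\hat M_1,\hat P_1)$ with $\hat\Phi_1\bar y=\bar x$.

For odd $j$, the same holds with $\bar x$ and $\bar y$ interchanged. Add the triple $(I,0,I)$ on $\hat E_0$, and put $\hat c=c_0\big(1-(1-\rho\eta)\beta\big)e_0$. This gives a triple $(\hat U_2,\hat M_2,\hat P_2)$ with $\hat\Phi_2\bar x+\hat c=\bar y$. Also $\|\hat c\|\le2$, since $c_0\le1$ and $|1-\rho\eta|<1$.

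All six operators map $\bigoplus_{j\le l}\hat E_j$ into $\bigoplus_{j\le l+1}\hat E_j$, for every $l$.

For a linear isometry $\iota:\hat E\to E$, define
$$
U_i=I+\iota(\hat U_i-I)\iota^*,\qquad M_i=\iota\hat M_i\iota^*,\qquad P_i=\iota\hat P_i\iota^*,\qquad c=\iota\hat c.
$$
These triples are admissible. By Lemma 5(i) and the uniqueness in Theorem 1, the resulting instance has the solution
$$z^*=(4e+\iota\bar x,\,-4e+\iota\bar y).$$
We take $z_1=(4e,-4e)$, whose distance from $z^*$ in the usual product norm is $1$.

*Step 3: choosing the isometry.* Write $E_j=\iota\hat E_j$. If $u\in E$ is orthogonal to $E_j$ for all $j>l$, then $U_iu$, $M_iu$ and $P_iu$ are determined by $u$ and the restriction of $\iota$ to $\bigoplus_{j\le l+1}\hat E_j$. These vectors are orthogonal to $E_j$ for $j>l+1$.

Recall that $\Pi_{C(z)}w=m(z)+\Pi_K(w-m(z))$. By Lemma 5(ii), if the arguments of a call are orthogonal to $E_j$ for all $j>l$, its answer depends on $\iota$ only through the restriction to $\bigoplus_{j\le l+2}\hat E_j$.

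Define $\iota$ on $\hat E_0$ arbitrarily, and run the method. When it makes its $n$th call, extend $\iota$ to $\hat E_{2n-1}\oplus\hat E_{2n}$ so that the new image is orthogonal to the arguments of the first $n$ calls. Answer the call with the value just described, taking $l=2n-2$.

After the output is produced, extend $\iota$ to the remaining summands so that their images are orthogonal to all arguments and to both components of $\hat z$. All these choices are possible because $E$ is infinite-dimensional. Every answer agrees with the final instance, so the method outputs $\hat z$ on that instance.

The output has no component in $E_j$ for $j>2N$. Its squared error in the usual product norm is therefore at least
$$c_0^2(1+\beta^2)\sum_{j>2N}\varrho^{2j}=\varrho^{2(2N+1)}.$$
The bound on $\varrho$ in (13) completes the proof. $\square$

**Corollary 3.** *In the symmetric case, let $H$ be infinite-dimensional, $1/2\le\theta<1$ and $0<\varepsilon\le\sigma/100$. Let $N(\varepsilon)$ be the least number of calls with which a deterministic method guarantees relative error $\varepsilon$ for all instances and starting pairs. Then*
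$$
\frac18\cdot\frac{\sigma}{1-\theta^2}\log\frac1\varepsilon\ \le\ N(\varepsilon)\ \le\ 654\cdot\frac{\sigma}{1-\theta^2}\log\frac1\varepsilon.
$$
*Algorithm 1 needs at least $\frac1{4(1-\theta^2)}\log\frac1\varepsilon$ iterations in the worst case, for all $\alpha_n,\Theta_n\in[0,1]$.*

*Proof.* Put $X=(\sigma/\Gamma)\log(1/\varepsilon)$, so that $X\ge4$. Theorem 3(ii) gives $2N(\varepsilon)+1\ge X/2$, whence $N(\varepsilon)\ge X/8$.

Since $4/\sigma\le1/\varepsilon$, Theorem 1 needs at most $\lceil108X\rceil\le109X$ iterations. Each uses six calls, and the initialization shares its calls with the first iteration.

The last claim follows from Theorem 3(i) and $\log\theta^{-2}\le\Gamma/\theta^2\le4\Gamma$. $\square$

Formula (12) realizes every pair $(\theta,\sigma)$ with $0<\theta<1$ and $\sqrt{1-\theta^2}\le\sigma\le1$. Hence, for $\theta\ge1/2$, the exponent in Theorem 1 cannot be improved as a function of $\theta$ and $\sigma$, apart from an absolute factor.

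## 6. Conclusion

Under Assumptions 1 and 2, the condition $\theta_1\theta_2<1$ gives unique solvability of SGQVI (1). It also gives convergence of the inertial method of [8] without a summability hypothesis. Algorithm 2 improves the order of the rate exponent from $1-\theta^2$ to $(1-\theta^2)/\sigma$. In the symmetric, infinite-dimensional case with $\theta\ge1/2$, this order is optimal among deterministic methods, and the worst-case exponent of Algorithm 1 stays of order at most $1-\theta^2$ for every admissible choice of its parameters.

Algorithm 2 requires the constants of the problem. Its absolute constants have not been optimized, so the proved bound improves on that of Algorithm 1 only when $\sigma$ is small. We do not claim optimality for each individual choice of nonsymmetric constants, or against randomized methods.
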